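# The Cost of Noisy Speed Predictions in Online Energy-Efficient Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online speed scaling with predictions of the optimal speed, as introduced by Balkanski, Li, Stein, and Zhu, and ask how much energy is lost when the prediction has relative $L_\alpha$ error $\eta$. For all three of their prediction models, we determine the loss up to a factor depending only on the energy parameter $\alpha$. With offline machine speed predictions, the optimal competitive ratio is $1+\Theta(\eta)$. With dynamic machine speed or job speed predictions, it is $1+\Theta(\eta^{\alpha/(2\alpha-1)})$, and it worsens to $1+\Theta(\eta^{1/\alpha})$ if the algorithm must be optimal on exact predictions. More generally, we obtain the optimal dependence on the error at every level of consistency, while maintaining $O(\varepsilon^{-\alpha})$-robustness at consistency $1+\varepsilon$. The upper bounds come from one algorithm, which repairs an infeasible prediction by making up missed work at roughly the speed at which it was missed.

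## 1 Introduction

A processor saves energy by running slowly, but work that it postpones may later have to be done at great expense. Yao et al. (11) modeled this tension as speed scaling: jobs with deadlines arrive over time, and running at speed $s$ draws power $s^\alpha$ for some $\alpha>1$. Constant competitive ratios are achievable online (6; 11), and predictions of the future jobs can bring the ratio close to one (2; 4; 5).

Balkanski et al. (3) recently showed that predicting the optimal speed is enough. They consider a speed profile given in advance, a profile revealed as time passes, and a speed attached to each job. In each model, they obtain a ratio of $1+\varepsilon$ on exact predictions and $O(\varepsilon^{-\alpha})$ on arbitrary ones.

A learned speed will usually be close to the optimal speed without being equal to it. This paper asks whether such a prediction yields nearly optimal energy, and at what rate. Two obstacles arise.

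**Existing guarantees do not cover small errors.** The dynamic algorithm of (3) abandons a prediction once no instance explains it. An arbitrarily small predicted speed before the first release is enough to trigger this. The smooth algorithm of (3) competes with a *feasibility projection* of the prediction. We show that, for offline machine speed predictions, every such projection can cost nearly $2^\alpha$ times the optimum at arbitrarily small error (Proposition 5.3).

**Errors are amplified.** A slightly slow prediction leaves a backlog. This backlog delays other jobs, and can be passed along until it reaches a period where the speed, and hence the marginal cost of work, is far higher.

We make two contributions, summarized in Table 1.

1. **An online repair algorithm.** It turns any speed profile $h$, revealed over time, into a feasible schedule $s$ with
$$\int |s-h|^\alpha\le 9^\alpha\int \big((s^\star)^\alpha-h^\alpha\big)_+,$$
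where $s^\star$ is the optimal speed (Corollary 3.4). Release dates, deadlines, and workloads are arbitrary.

2. **Tight error bounds in all three models** (Theorems 4.3, 4.5, 5.1, and 5.2). In the dynamic models, our family of algorithms is optimal along the whole error curve. For any competing algorithm, one member of the family has, up to a constant factor, no larger excess cost at every error level $\eta\le 1$ simultaneously.

In (3), the three models have the same orders of consistency and robustness. Noise separates them. For $\alpha=3$, seeing the prediction in advance reduces the excess cost from order $\eta^{3/5}$ to order $\eta$.

**Additional discussion of related work.** To our knowledge, earlier error bounds for this problem all concern predictions of the input. Bamas et al. (5) treat workload errors when all windows have the same length. Antoniadis et al. (2) treat errors in the windows when workloads are known. The TPE algorithm (4) handles general instances, and counts a job as mispredicted unless all its parameters are exact. Remark 4.6 recovers the order of its small-error bound from the predicted speed alone.

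Our guarantees are incomparable with the smoothness guarantee of (3), which also covers feasible predictions that are far from optimal. Our robustness has the same order as theirs, and we do not claim that it is optimal.

Sensitivity to tiny errors, and its tradeoff with consistency, have been studied for trading and search problems (1; 7). Optimal job speeds encode dual variables, and Coester et al. (8) study noisy dual predictions for covering and metrical task systems.

We borrow several ideas. Estimating the optimal speed from the released jobs underlies the algorithm of Bansal et al. (6), and the forecast schedule of (3) is a related monotone estimate. Lemma 3.1 adapts standard properties of convex minimization over polymatroids (9). Falling back on an online algorithm while the released jobs are cheap follows (3; 4).

## 2 Preliminaries

An instance $J$ is a finite set of preemptive jobs. Job $j$ has work $w_j>0$ and window $[r_j,d_j)$, and is revealed at time $r_j$. Let $J_{\le t}$ and $J_{<t}$ be the jobs released by time $t$ and strictly before $t$. We write $\|f\|=(\int |f|^\alpha)^{1/\alpha}$, so a speed function $s$ has $\mathrm{cost}(s)=\|s\|^\alpha$. The optimal speed is $s^\star=\mathrm{OPT}(J)$. Algorithms must meet all deadlines, whatever the prediction. Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ depend only on $\alpha$.

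We use two known facts.

- **(F1)** Earliest-deadline-first (EDF) at speed $s$ is feasible if and only if, for all $a<b$, $\int_a^b s$ is at least the total work of the jobs whose windows lie in $[a,b)$. See (10) and the proof of Lemma E.1 in (3).
- **(F2)** A feasible schedule that never idles at positive speed is optimal if and only if each job is processed only where the speed is minimal over its window. See (11) and Lemma E.2 in (3).

We call $\ell_j=\min_{[r_j,d_j)}s^\star$ the *level* of $j$, and let $p_j=w_j/\ell_j$ be its optimal processing time.

**Example.** For $\theta\in(0,1]$, let $J_0$ consist of one job with window $[0,1+\theta)$ and work $1+\theta$. Its optimal speed is $1$. For $L\ge1+\theta$, let $J_L$ also contain a job with window $[1,1+\theta)$ and work $L\theta$. The optimal speed is now $1+\theta$ on $[0,1)$ and $L$ on $[1,1+\theta)$. Running at speed $1$ on $[0,1)$ is a small error, but the work left over must be done at speed above $L$.

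**The predictions.** The models are those of (3). A machine speed prediction $\hat s$ is a nonnegative right-continuous step function with finitely many pieces and bounded support. It is *offline* if it is known at time $0$, and *dynamic* if $\hat s(t)$ is revealed at time $t$. A *dynamic job speed* prediction reveals an estimate $\hat\ell_j>0$ of $\ell_j$ at time $r_j$.

**Definition 2.1.** The *errors* of a machine speed prediction and of a job speed prediction are, respectively,
$$\frac{\|\hat s-s^\star\|}{\|s^\star\|}\qquad\text{and}\qquad \frac{\big(\sum_j p_j|\hat\ell_j-\ell_j|^\alpha\big)^{1/\alpha}}{\|s^\star\|}.$$
The *error curve* $\rho(\eta)$ of an algorithm is its worst-case competitive ratio over instances and predictions with error at most $\eta$.

The second error is the first one applied to the profile that equals $\hat\ell_j$ whenever the optimum runs $j$. The *consistency* of an algorithm is $\rho(0)$, and its *robustness* is $\sup_\eta\rho(\eta)$. For $\varepsilon,\eta\in[0,1]$, define
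$$\psi(\varepsilon,\eta)=\frac{\eta}{\max\{\varepsilon,\eta\}^{1-1/\alpha}},\qquad \psi(0,0)=0.$$
This function is nondecreasing in $\eta$, nonincreasing in $\varepsilon$, and lies in $[\eta,1]$.

Table 1: The optimal excess $\rho(\eta)-1$, for $\eta\in[0,1]$.

| Prediction model | Consistency $1+\Theta(\varepsilon)$ | Best choice of $\varepsilon$ | 1-consistent |
|---|---|---|---|
| Offline machine speed | $\Theta(\varepsilon+\eta)$ | $\Theta(\eta)$ | $\Theta(\eta)$ |
| Dynamic machine speed | $\Theta(\varepsilon+\psi(\varepsilon,\eta))$ | $\Theta(\eta^{\alpha/(2\alpha-1)})$ | $\Theta(\eta^{1/\alpha})$ |
| Dynamic job speed | $\Theta(\varepsilon+\psi(\varepsilon,\eta))$ | $\Theta(\eta^{\alpha/(2\alpha-1)})$ | $\Theta(\eta^{1/\alpha})$ |

## 3 The Repair Algorithm

This section presents the algorithm shared by the three models. The proofs are in Appendix A.

**The algorithm.** The algorithm receives a *base speed* $h$, a step function revealed over time. It maintains the optimal schedule, in hindsight, for the released jobs. Where this schedule has risen above the speed previously used, the area between the two is recorded as debt. Debt at heights between $2^{k-1}$ and $2^k$ joins queue $k$, which is repaid at speed $2^{k+1}$. This rate is high enough to meet all deadlines, and low enough that the repayment, taken alone, costs about as much energy as was withheld.

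With offline predictions, we also want to avoid repaying during fast periods. For this purpose, the algorithm takes a *gate* $g$, a step function known in advance with $0\le g\le h$. The dynamic models use $g=0$. Define the *price* of speed $x$ at time $t$, and the $k$th *cap* for $k\in\mathbb Z$, by
$$\phi_t(x)=\max\{x,\ x/2+g(t)/4\},\qquad c_k(t)=\min\{2^k,\ (2^{k+1}-g(t)/2)_+\}.$$
The *reference schedule* $\sigma_J$ is the speed of the feasible schedule for $J$ that minimizes $\int\int_0^{\sigma(t)}\phi_t(x)\,dx\,dt$. The $k$th *band* of a speed function $f$ is
$$B_kf=\min\{f,c_k\}-\min\{f,c_{k-1}\}.$$
The band is monotone in $f$, and satisfies $0\le B_kf\le c_k$ and $\sum_kB_kf=f$. When $g=0$, we have $c_k=2^k$ and $\sigma_J=\mathrm{OPT}(J)$.

**Algorithm 1:** REPAIR$(J,h,g)$

At every time $t\ge0$:

1. Set $\sigma_t\leftarrow\sigma_{J_{\le t}}$ and $m(t)\leftarrow\max\{h(t),\sigma_t(t)\}$.
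2. For each $k$, set $D_k(t)\leftarrow\int_0^t(B_k\sigma_t-B_km)_+$.
3. For each $k$, set $u_k(t)\leftarrow2c_k(t)$ if $\int_0^tu_k<D_k(t)$, and $u_k(t)\leftarrow0$ otherwise.
4. Run EDF at speed $s(t)=m(t)+u(t)$, where $u=\sum_ku_k$.

Only finitely many queues need to be stored. Those with large $k$ are empty, and those with sufficiently negative $k$ are scaled copies of one another.

**Analysis of Algorithm 1.** The first lemma describes the reference schedule. The next two show feasibility and bound the added energy. Let $T_k(J)$ be the largest total work that can be done on $J$ at speed at most $c_k$, respecting windows and allowing jobs to be partly completed.

**Lemma 3.1.** *(a) If $J'\subseteq J$, then $\sigma_{J'}\le\sigma_J$. (b) For every $k$, $\int\min\{\sigma_J,c_k\}=T_k(J)$.*

**Lemma 3.2.** *REPAIR meets all deadlines.*

**Lemma 3.3.** *Let $\Delta=\int(\sigma_J^\alpha-h^\alpha)_+$. Then $\int(m^\alpha-h^\alpha)\le\Delta$ and $\int u\cdot\max\{g,u\}^{\alpha-1}\le8^\alpha\Delta$.*

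Since $(m-h)^\alpha\le m^\alpha-h^\alpha$, the triangle inequality gives the following.

**Corollary 3.4.** *The schedule $s=\mathrm{REPAIR}(J,h,0)$ is feasible and satisfies*
$$\|s-h\|\le9\,\Delta(h)^{1/\alpha}\le 9\|s^\star\|,\qquad\text{where }\ \Delta(h)=\int\big((s^\star)^\alpha-h^\alpha\big)_+.$$

In particular, taking $h=0$ gives a $9^\alpha$-competitive algorithm without predictions, which we call ONLINE.

## 4 Guarantees for the Three Prediction Models

Fix a parameter $\varepsilon\in[0,1]$. Robustness claims assume $\varepsilon>0$. The proofs are in Appendix B.

**Dynamic predictions.** We first make REPAIR robust, by suspending it whenever the base speed has spent much more than the released jobs justify.

**Lemma 4.1.** *For any base speed $h$ revealed over time, one can compute online a feasible schedule $z$ with*
$$\|z\|\le(1+36\varepsilon)\|h\|+9\Delta(h)^{1/\alpha}\qquad\text{and}\qquad\|z\|\le(45+1/\varepsilon)\|s^\star\|.$$

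It remains to choose $h$. For machine speed predictions, take $h=(1+\varepsilon)\hat s$.

For job speed predictions, give job $j$ a virtual speed $\tilde\ell_j=(1+\varepsilon)\hat\ell_j$ and a virtual duration $\tilde p_j=(1+\varepsilon)w_j/\hat\ell_j$. Simulate a preemptive machine that ignores deadlines. Among released jobs with virtual duration remaining, it always runs one of highest virtual speed. Let $h(t)$ be that virtual speed, or $0$ if there is no such job.

**Lemma 4.2.** *In both dynamic models, if the error is $\eta\le1$, then*
$$\|h\|\le(1+\varepsilon)^2(1+\eta)\|s^\star\|\qquad\text{and}\qquad\Delta(h)\le\alpha2^{\alpha-1}\psi(\varepsilon,\eta)^\alpha\|s^\star\|^\alpha.$$

Combining the two lemmas with $\eta\le\psi(\varepsilon,\eta)\le1$ proves our main upper bound.

**Theorem 4.3.** *In both dynamic models, for every $\varepsilon\in[0,1]$, there is a deterministic $(45+1/\varepsilon)^\alpha$-robust algorithm with*
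$$\rho(\eta)\le1+O\big(\varepsilon+\psi(\varepsilon,\eta)\big)\quad\text{for all }\eta\in[0,1].$$

Taking $\varepsilon=0$ gives a 1-consistent algorithm with ratio $1+O(\eta^{1/\alpha})$. Given a bound $\eta$ on the error, taking $\varepsilon=\eta^{\alpha/(2\alpha-1)}$ makes the two terms equal.

**Offline machine speed predictions.** Here the prediction serves as both the base speed and the gate. Debt is then never repaid while the predicted speed is far above the height of that debt, which removes the amplification.

**Lemma 4.4.** *Let $\Gamma=\int|\hat s^\alpha-(s^\star)^\alpha|$. The cost of $\mathrm{REPAIR}(J,\hat s,\hat s)$ is at most $\mathrm{cost}(s^\star)+O(\Gamma)$.*

**Theorem 4.5.** *In the offline machine speed model, for every $\varepsilon\in[0,1]$, there is a deterministic $O(\varepsilon^{-\alpha})$-robust algorithm with $\rho(\eta)\le1+O(\varepsilon+\eta)$ for all $\eta\in[0,1]$. More generally, its ratio is $1+O(\varepsilon+\Gamma/\|s^\star\|^\alpha)$ whenever $\|\hat s\|\le2\|s^\star\|$.*

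For $\varepsilon=0$, this algorithm looks ahead only as far as the latest deadline of a released job.

**Remark 4.6.** Suppose that $\hat s=\mathrm{OPT}(\hat J)$ for a predicted instance $\hat J$. The error used in (4) is
$$\xi=\max\{\|\mathrm{OPT}(J\setminus\hat J)\|,\|\mathrm{OPT}(\hat J\setminus J)\|\}^\alpha/\|\hat s\|^\alpha.$$
For $\xi\le2^{-\alpha}$, Theorem 4.5 gives ratio $1+O(\varepsilon+\xi^{1/\alpha})$. This is the order that TPE obtains with access to all of $\hat J$.

## 5 Lower Bounds

The results of this section are proved in Appendix C.

**Optimality of the error curves.** The two-job example of Section 2 already shows that both upper bounds are tight, even for randomized algorithms.

**Theorem 5.1.** *Consider any algorithm in either dynamic model, and let $\varepsilon=\min\{1,\rho(0)-1\}$. For all $\eta\in[0,1]$,*
$$\rho(\eta)\ge1+\Omega\big(\varepsilon+\psi(\varepsilon,\eta)\big)\ge1+\Omega\big(\eta^{\alpha/(2\alpha-1)}\big).$$

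**Theorem 5.2.** *Every algorithm in the offline machine speed model has $\rho(\eta)\ge1+\Omega(\eta)$ for all $\eta\in[0,1]$.*

**Feasibility projections.** A feasibility projection (3, Definition 2.2) is an online algorithm that is always feasible and returns $\hat s$ whenever $\hat s$ is feasible. Competing with one does not by itself make the ratio tend to one with the error.

**Proposition 5.3.** *Every feasibility projection for offline machine speed predictions has $\rho(\eta)\ge2^\alpha$ for all $\eta>0$.*

**Nearly feasible predictions.** One might hope to replace $s^\star$ in Theorem 4.3 by an arbitrary feasible schedule. In that case, no power of $\eta$ is achievable.

**Theorem 5.4.** *Let $\eta\in(0,1/2]$. Suppose that an algorithm with dynamic machine speed predictions costs at most $(1+\omega)\,\mathrm{cost}(f)$ whenever $f$ is feasible and $\|\hat s-f\|\le\eta\|f\|$. Then $\omega=\Omega\big((\log(1/\eta))^{-\alpha/(\alpha-1)}\big)$.*

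We do not have a matching upper bound for this stronger benchmark.

## References

[1] S. Angelopoulos, C. Dürr, A. Elenter, and Y. Lefki. Overcoming brittleness in Pareto-optimal learning-augmented algorithms. arXiv:2408.04122, 2024.

[2] A. Antoniadis, P. Jabbarzade, and G. Shahkarami. A novel prediction setup for online speed-scaling. In *SWAT*, 2022.

[3] E. Balkanski, J. Li, C. Stein, and C. Zhu. Leveraging speed predictions for online energy-efficient scheduling. In *NeurIPS*, 2026.

[4] E. Balkanski, N. Perivier, C. Stein, and H.-T. Wei. Energy-efficient scheduling with predictions. In *NeurIPS*, 2023.

[5] É. Bamas, A. Maggiori, L. Rohwedder, and O. Svensson. Learning augmented energy minimization via speed scaling. In *NeurIPS*, 2020.

[6] N. Bansal, T. Kimbrel, and K. Pruhs. Speed scaling to manage energy and temperature. *Journal of the ACM*, 54(1), 2007.

[7] Z. Benomar and V. Perchet. On tradeoffs in learning-augmented algorithms. arXiv:2501.12770, 2025.

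[8] C. Coester, A. Tudose, and A. Turoczy. Learning-augmented online minimization with dual predictions. In *ICML*, 2026.

[9] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2), 1980.

[10] W. A. Horn. Some simple scheduling algorithms. *Naval Research Logistics Quarterly*, 21(1), 1974.

[11] F. Yao, A. Demers, and S. Shenker. A scheduling model for reduced CPU energy. In *FOCS*, 1995.

## A Missing Proofs from Section 3

Cut time at all releases, deadlines, and breakpoints of $g$. By convexity, the reference schedule may be taken to have constant job rates on each piece. It therefore solves a finite convex program, and its speed is unique because each $\phi_t$ is strictly increasing. Moving a small amount of work between pieces shows the following.

$(\star)$ *The reference schedule processes each job only where $\phi_t(\sigma_J(t))$ is minimal over that job's window.*

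For $g=0$, this is the condition in (F2), so $\sigma_J=\mathrm{OPT}(J)$. The definitions also give, for $x\ge0$,
$$\phi_t(x)\le2^k\ \Rightarrow\ x\le c_k(t),\qquad\phi_t(x)>2^k\ \Rightarrow\ x\ge c_k(t),\tag{1}$$
$$c_{k-1}\le c_k/2,\qquad c_k(t)>0\ \Rightarrow\ g(t)<2^{k+2}.\tag{2}$$

**Observation A.1.** *Let $f'$ and $f$ be feasible schedules for $J'\subseteq J$ and $J$ that never idle at positive speed. If $\int_Sf'>\int_Sf$, then some job is processed by $f'$ at a time in $S$ and by $f$ at a time outside $S$.*

Indeed, some job of $J'$ receives more work in $S$ from $f'$ than from $f$, and $f$ must complete it elsewhere.

### A.1 Proof of Lemma 3.1

(a) Suppose that $S=\{\sigma_{J'}>\sigma_J\}$ is nonempty. By Observation A.1, some job is processed by $\sigma_{J'}$ at a time $t\in S$ and by $\sigma_J$ at a time $t'\notin S$. Applying $(\star)$ to both schedules,
$$\phi_t(\sigma_J(t))<\phi_t(\sigma_{J'}(t))\le\phi_{t'}(\sigma_{J'}(t'))\le\phi_{t'}(\sigma_J(t'))\le\phi_t(\sigma_J(t)),$$
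a contradiction.

(b) Scaling down the job rates of $\sigma_J$ shows that $T_k(J)\ge\int\min\{\sigma_J,c_k\}$.

Conversely, let $S=\{t:\phi_t(\sigma_J(t))>2^k\}$. By $(\star)$, a job whose window is not contained in $S$ is processed entirely outside $S$. Such jobs have total work at most $\int_{S^c}\sigma_J$. At speed at most $c_k$, the other jobs can receive at most $\int_Sc_k$ work. By (1), these two bounds sum to $\int\min\{\sigma_J,c_k\}$. □

### A.2 Proof of Lemma 3.2

By Lemma 3.1(a), $D_k$ is nondecreasing. It is constant between releases, since $m\ge\sigma_t$ from the latest release up to time $t$. Thus the queue length $Q_k(t)=D_k(t)-\int_0^tu_k$ is nonnegative, and is continuous except for upward jumps at releases.

Fix $a<b$, and let $J'$ be the jobs with windows in $[a,b)$. We claim that for every $k$,
$$\int_a^b(B_km+u_k)\ge\int B_k\sigma_{J'}.\tag{3}$$
Summing over $k$ gives $\int_a^bs\ge\int\sigma_{J'}=\sum_{j\in J'}w_j$, so the lemma follows from (F1).

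To prove (3), let $t=\sup\{\tau\in[a,b):Q_k(\tau)=0\}$, with $t=a$ if this set is empty. Let $J''=J'_{<t}$. Both $\sigma_{J'}$ and $\sigma_{J''}$ vanish outside $[a,b)$.

*Before $t$, the debt has been repaid.* If $t>a$, then $Q_k(t^-)=0$, while $Q_k(a)\ge0$. Both $J_{\le a}$ and $J''$ are subsets of $J_{<t}$, so Lemma 3.1(a) gives
$$\int_a^tu_k\ge D_k(t^-)-D_k(a)\ge\int_a^t(B_k\sigma_{J''}-B_km).$$
The inequality between the outer terms is trivial if $t=a$.

*After $t$, the queue is busy.* On $(t,b)$ we have $u_k=2c_k\ge B_k\sigma_{J''}+c_k$. Adding the two bounds,
$$\int_a^b(B_km+u_k)\ge\int B_k\sigma_{J''}+\int_t^bc_k.\tag{4}$$

The jobs of $J'\setminus J''$ have windows in $[t,b)$, so $T_k(J')\le T_k(J'')+\int_t^bc_k$. Also, $T_{k-1}(J')\ge T_{k-1}(J'')$. By Lemma 3.1(b),
$$\int B_k\sigma_{J'}=T_k(J')-T_{k-1}(J')\le\int B_k\sigma_{J''}+\int_t^bc_k.$$
Together with (4), this proves (3). □

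### A.3 Proof of Lemma 3.3

The first bound holds because $m\le\max\{h,\sigma_J\}$, by Lemma 3.1(a).

At a time when $u>0$, let $k$ be the largest index with $u_k>0$. By (2), $u\le\sum_{i\le k}2c_i\le4c_k=2u_k$ and $\max\{g,u\}\le2^{k+2}$. Each queue repays at most its final debt, and $m\ge h$. Therefore
$$\int u\cdot\max\{g,u\}^{\alpha-1}\le2\sum_k2^{(k+2)(\alpha-1)}\int u_k\le2\int\sum_k2^{(k+2)(\alpha-1)}(B_k\sigma_J-B_kh)_+.$$

At a fixed time $t$, the quantity $(B_k\sigma_J-B_kh)_+$ is the length of $(h,\sigma_J]\cap(c_{k-1},c_k]$. Any $x$ in this set exceeds $h\ge g$, so $\phi_t(x)=x$. It also exceeds $c_{k-1}$, so (1) gives $x>2^{k-1}$, that is, $2^{k+2}<8x$. The inner sum is thus at most the integral of $(8x)^{\alpha-1}$ over $(h,\sigma_J]$, which is $8^{\alpha-1}(\sigma_J^\alpha-h^\alpha)_+/\alpha$. Integrating over time completes the proof. □

## B Missing Proofs from Section 4

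### B.1 Proof of Lemma 4.1

Let $s=\mathrm{REPAIR}(J,h,0)$. If $\varepsilon=0$, take $z=s$. Otherwise, let *phase $i$* be the possibly empty interval of times $t$ with $2^i\le\|\mathrm{OPT}(J_{\le t})\|<2^{i+1}$. Its *alarm* $t_i$ is the first time $t$ in the phase, if any, with $\varepsilon\|h\mathbf 1_{[0,t)}\|\ge2^i$. Let $F$ be the set of times that lie in some phase and precede its alarm, where a phase without an alarm lies wholly in $F$.

For each alarm, let $J^i$ be the jobs released in phases up to $i$, and let $s_i=\mathrm{REPAIR}(J^i,h\mathbf 1_{[0,t_i)},0)$. With a fixed tie-breaking rule, $s_i$ and $s$ process jobs identically before $t_i$. We run
$$z=s\mathbf 1_F+\sum_is_i\mathbf 1_{[t_i,\infty)},$$
which can be computed online.

To check feasibility, fix a job $j$. If neither its release phase nor any later phase has an alarm, then $s\mathbf 1_F$ completes it. Otherwise, let $i$ be the first such phase with an alarm. Then $j\in J^i$ and $[r_j,t_i)\subseteq F$, so $j$ receives all the processing that $s_i$ gives it.

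By Corollary 3.4, $\|s_i\mathbf 1_{[t_i,\infty)}\|\le9\|\mathrm{OPT}(J^i)\|<18\cdot2^i$. Every phase with an alarm has $2^i\le\min\{\varepsilon\|h\|,\|s^\star\|\}$. Summing the geometric series,
$$\|z\|\le\|h\mathbf 1_F\|+9\Delta(h)^{1/\alpha}+36\min\{\varepsilon\|h\|,\|s^\star\|\}.$$
The definition of $F$ gives $\|h\mathbf 1_F\|\le\min\{\|h\|,\|s^\star\|/\varepsilon\}$, and both bounds follow. □

### B.2 Proof of Lemma 4.2

In each model, we define a random relative error $\delta\ge0$ with $\mathbb E[\delta^\alpha]\le\eta^\alpha$ and show that
$$\Delta(h)\le\alpha\,\mathbb E[\delta\mathbf 1_{\delta\ge\varepsilon/2}]\,\|s^\star\|^\alpha.\tag{5}$$
The expectation is at most $\eta$ by Jensen's inequality. For $\varepsilon>0$, it is also at most $(2/\varepsilon)^{\alpha-1}\eta^\alpha$. Hence (5) implies the claimed bound on $\Delta(h)$.

**Machine speed predictions.** The bound on $\|h\|$ follows from the triangle inequality. Draw a time with density $(s^\star)^\alpha/\|s^\star\|^\alpha$, and let $\delta=|\hat s-s^\star|/s^\star$. Wherever $s^\star>h$, we have $\delta\ge\varepsilon/(1+\varepsilon)\ge\varepsilon/2$ and
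$$(s^\star)^\alpha-h^\alpha\le\big(1-(1-\delta)^\alpha\big)(s^\star)^\alpha\le\alpha\delta(s^\star)^\alpha.$$
This proves (5).

**Job speed predictions.** Draw job $j$ with probability $p_j\ell_j^\alpha/\|s^\star\|^\alpha$, and let $\delta=\delta_j=|\hat\ell_j-\ell_j|/\ell_j$. By the inequalities of Jensen and Minkowski,
$$\|h\|^\alpha=(1+\varepsilon)^{\alpha+1}\sum_jw_j\hat\ell_j^{\alpha-1}\le(1+\varepsilon)^{\alpha+1}\,\mathbb E[(1+\delta)^{\alpha-1}]\,\|s^\star\|^\alpha\le(1+\varepsilon)^{2\alpha}(1+\eta)^{\alpha}\|s^\star\|^\alpha.$$

For a vector $q\ge0$, let $U(q)$ be the set of busy times of a unit-rate server that receives $q_j$ work at time $r_j$ and never idles with work pending. This set grows with $q$ and has length $\sum_jq_j$. Comparing with the coordinatewise minimum of $q$ and $q'$ gives
$$|U(q)\setminus U(q')|\le\sum_j(q_j-q'_j)_+.\tag{6}$$

Fix $x>0$. The priority rule gives $\{h>x\}=U(q')$ for $q'_j=\tilde p_j\mathbf 1_{\tilde\ell_j>x}$. We also have $\{s^\star>x\}=U(q)$ for $q_j=p_j\mathbf 1_{\ell_j>x}$. Indeed, by (F2), the optimum runs a job of level above $x$ exactly when $s^\star>x$, and $s^\star>x$ holds whenever such a job is pending. By (6),
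$$|\{h\le x<s^\star\}|\le\sum_{j:\ell_j>x}\Big(p_j\mathbf 1_{\tilde\ell_j\le x}+(p_j-\tilde p_j)_+\Big).$$
Integrating against $\alpha x^{\alpha-1}dx$ yields
$$\Delta(h)\le\sum_j\Big(p_j(\ell_j^\alpha-\tilde\ell_j^\alpha)_++(p_j-\tilde p_j)_+\ell_j^\alpha\Big).$$

The first term is nonzero only if $\ell_j>(1+\varepsilon)\hat\ell_j$, and is then at most $\alpha\delta_jp_j\ell_j^\alpha$. The second is nonzero only if $\hat\ell_j>(1+\varepsilon)\ell_j$, and is then at most $(1-\ell_j/\hat\ell_j)p_j\ell_j^\alpha\le\delta_jp_j\ell_j^\alpha$. These cases are exclusive, and $\delta_j\ge\varepsilon/2$ in both. This proves (5). □

### B.3 Proof of Lemma 4.4

We first bound how far the gate distorts the reference schedule.

**Lemma B.1.** *For every gate $g$, $\int(\sigma_J^\alpha-(s^\star)^\alpha)_+\le\int(g^\alpha-(s^\star)^\alpha)_+$.*

*Proof.* Write $\sigma=\sigma_J$ and $P(t)=\phi_t(\sigma(t))\ge\sigma(t)$. Fix $x>0$, and let $S=\{P>\max\{x,s^\star\}\}$.

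We claim that $\int_S\sigma\le\int_Ss^\star$. Otherwise, by Observation A.1, some job is processed by $\sigma$ at a time $t\in S$ and by $s^\star$ at a time $t'\notin S$. Then $(\star)$ and (F2) give
$$P(t')\ge P(t)>\max\{x,s^\star(t)\}\ge\max\{x,s^\star(t')\},$$
so $t'\in S$, a contradiction.

The set $S$ contains every time at which $\sigma>\max\{x,s^\star\}$. At a time in $S$ with $\sigma<s^\star$, we have $P>\sigma$. This forces $\sigma<g/2$, and hence $\max\{x,s^\star\}<P<g/2$. Therefore
$$\int_{\{\sigma>x\}}(\sigma-s^\star)_+\le\int_S(\sigma-s^\star)_+\le\int_S(s^\star-\sigma)_+\le\int_{\{g/2>\max\{x,s^\star\}\}}g/2.$$
Integrating against $\alpha(\alpha-1)x^{\alpha-2}dx$ gives
$$\int\alpha\sigma^{\alpha-1}(\sigma-s^\star)_+\le\int_{\{g/2>s^\star\}}\alpha(g/2)^\alpha.$$
By convexity, the left integrand is at least $(\sigma^\alpha-(s^\star)^\alpha)_+$. Since $\alpha\le2^\alpha-1$, the right integrand is at most $g^\alpha-(s^\star)^\alpha$ on its domain. □

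Now take $g=h=\hat s$. By Lemma B.1, the quantity $\Delta$ in Lemma 3.3 satisfies
$$\Delta\le\int(\sigma_J^\alpha-(s^\star)^\alpha)_++\int((s^\star)^\alpha-\hat s^\alpha)_+\le\Gamma.$$
Let $v=m-\hat s$, so that $v^\alpha\le m^\alpha-\hat s^\alpha$. Pointwise,
$$(m+u)^\alpha-m^\alpha\le\alpha u(\hat s+v+u)^{\alpha-1}\le\alpha3^{\alpha-1}\big(u\cdot\max\{\hat s,u\}^{\alpha-1}+v^\alpha\big).$$
Lemma 3.3 thus bounds the cost by $\mathrm{cost}(\hat s)+O(\Gamma)$. Finally, $\mathrm{cost}(\hat s)\le\mathrm{cost}(s^\star)+\Gamma$. □

### B.4 Proof of Theorem 4.5

We use the threshold split of (4). Put job $j$ in $J^{\mathrm{on}}$ if $\|\mathrm{OPT}(J_{\le r_j})\|<\varepsilon\|\hat s\|$, and in $J^{\mathrm p}$ otherwise. Run ONLINE on $J^{\mathrm{on}}$. Its speed has norm at most $9\min\{\varepsilon\|\hat s\|,\|s^\star\|\}$. From the first release in $J^{\mathrm p}$ onward, also run $\mathrm{REPAIR}(J^{\mathrm p},\hat s,\hat s)$.

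Let $s^{\mathrm p}=\mathrm{OPT}(J^{\mathrm p})\le s^\star$ and $\Gamma^{\mathrm p}=\int|\hat s^\alpha-(s^{\mathrm p})^\alpha|$. By Lemma 4.4, the second schedule costs at most $\|s^\star\|^\alpha+O(\Gamma^{\mathrm p})$.

If the second schedule is ever started, then $\varepsilon\|\hat s\|\le\|s^\star\|$. In that case $\Gamma^{\mathrm p}\le(1+\varepsilon^{-\alpha})\|s^\star\|^\alpha$, which proves robustness.

Next, assume that $\|\hat s\|\le2\|s^\star\|$, so $\Gamma=O(\|s^\star\|^\alpha)$. Adding optimal schedules for the two sets shows that $\|s^\star\|\le\|s^{\mathrm p}\|+\varepsilon\|\hat s\|$. Hence
$$\Gamma^{\mathrm p}\le\Gamma+\|s^\star\|^\alpha-\|s^{\mathrm p}\|^\alpha\le\Gamma+2\alpha\varepsilon\|s^\star\|^\alpha.$$
By the triangle inequality, the ratio is $1+O(\varepsilon+\Gamma/\|s^\star\|^\alpha)$.

Finally, if the error is $\eta\le1$, then $\|\hat s\|\le2\|s^\star\|$, and convexity gives
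$$\Gamma\le\int\Big((s^\star+|\hat s-s^\star|)^\alpha-(s^\star)^\alpha\Big)\le\big((1+\eta)^\alpha-1\big)\|s^\star\|^\alpha=O(\eta)\|s^\star\|^\alpha.\qquad\square$$

### B.5 Proof of Remark 4.6

Let $s^+=\mathrm{OPT}(J\cap\hat J)$. By Lemma 3.1(a), $s^+\le\min\{s^\star,\hat s\}$, so $\Gamma\le\|s^\star\|^\alpha+\|\hat s\|^\alpha-2\|s^+\|^\alpha$. Both $\|s^\star\|$ and $\|\hat s\|$ are at most $\|s^+\|+\xi^{1/\alpha}\|\hat s\|$. For $\xi\le2^{-\alpha}$, this gives $\|\hat s\|\le2\|s^+\|\le2\|s^\star\|$ and $\Gamma=O(\xi^{1/\alpha})\|s^\star\|^\alpha$. □

## C Missing Proofs from Section 5

### C.1 Proofs of Theorems 5.1 and 5.2

We use the instances $J_0$ and $J_L$ of Section 2, with predictions that make them indistinguishable before time $1$. Let $y$ be the expected work remaining on the first job at time $1$.

By Jensen's inequality, the expected cost on $J_0$ is at least $(1+\theta-y)^\alpha\ge1+\alpha(\theta-y)$. The optimum is $1+\theta\le2$. Thus
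$$\text{a ratio of at most }1+\frac{(\alpha-1)\theta}{4}\text{ on }J_0\quad\text{implies}\quad y\ge\gamma\theta,\quad\text{where }\gamma=\frac{\alpha-1}{2\alpha}.\tag{7}$$
On $J_L$, the optimum is $(1+\theta)^\alpha+\theta L^\alpha$, and the expected cost is at least
$$(1+\theta-y)^\alpha+\theta(L+y/\theta)^\alpha.\tag{8}$$

**Dynamic predictions.** Since $\rho(\eta)\ge1+\varepsilon$, it suffices to show that $\rho(\eta)\ge1+\Omega(\psi(\varepsilon,\eta))$ for $\eta>0$. Let $\kappa=4\alpha/(\alpha-1)$, and first suppose that $\max\{\varepsilon,\eta\}\le1/\kappa$. Set
$$\theta=\kappa\max\{\varepsilon,\eta\},\qquad L=\theta^{1-1/\alpha}/\eta\ge4.$$

The machine speed prediction is $1$ on $[0,1)$ and exact afterward. The job speed predictions are $\hat\ell_1=1$ and $\hat\ell_2=L$. Both are exact on $J_0$. On $J_L$, the numerator in Definition 2.1 equals $\theta$ in both models, and $\|s^\star\|^\alpha\ge\theta L^\alpha=(\theta/\eta)^\alpha$. The error is therefore at most $\eta$.

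Since $\varepsilon\le(\alpha-1)\theta/4$, (7) applies. By convexity and $1+\theta\le L/2$, the quantity (8) exceeds the optimum by at least
$$\alpha y\big(L^{\alpha-1}-(1+\theta)^{\alpha-1}\big)\ge\alpha\gamma(1-2^{1-\alpha})\,\theta L^{\alpha-1}.$$
The optimum is at most $2\theta L^\alpha$, because $\theta L^\alpha\ge4^\alpha$. The ratio is thus at least $1+\Omega(1/L)=1+\Omega(\psi(\varepsilon,\eta))$.

If $\varepsilon>1/\kappa$, the claim follows from $\psi\le1$. If $\varepsilon\le1/\kappa<\eta$, it follows from $\rho(\eta)\ge\rho(1/\kappa)\ge1+\Omega(1)$.

For the last inequality of Theorem 5.1, let $\varepsilon_0=\eta^{\alpha/(2\alpha-1)}$. Either $\varepsilon\ge\varepsilon_0$, or $\psi(\varepsilon,\eta)\ge\psi(\varepsilon_0,\eta)=\varepsilon_0$. □

**Offline predictions.** For $\eta>0$, take $\theta=\eta$, $L=1+\theta$, and $\hat s=\mathbf 1_{[0,1+\theta)}$. The error is at most $\eta$ on both instances. By (7), either the ratio on $J_0$ is $1+\Omega(\eta)$, or $x=y/\theta\ge\gamma$. In the second case, (8) exceeds the optimum by at least
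$$\theta\big[(L+x)^\alpha-L^\alpha-\alpha L^{\alpha-1}x\big].$$
The bracket increases with $x$, and at $x=\gamma$ it is bounded below by a positive constant over $L\in[1,2]$. The optimum is at most $2^{\alpha+1}$, so the ratio on $J_L$ is $1+\Omega(\eta)$. □

### C.2 Proof of Proposition 5.3

For small $\delta>0$, let $\hat s=\delta^{-1}\mathbf 1_{[1-\delta,1)}$, and release a unit job with window $[0,1)$. The prediction is feasible for this job alone, so the projection does no work before time $1-\delta$. Now release a second unit job with window $[1-\delta,1)$. The projection pays at least $2^\alpha\delta^{1-\alpha}$.

The optimal speed is $1/(1-\delta)$ on $[0,1-\delta)$ and agrees with $\hat s$ afterward. Its cost is $\delta^{1-\alpha}+(1-\delta)^{1-\alpha}$, and $\|\hat s-s^\star\|^\alpha=(1-\delta)^{1-\alpha}$. As $\delta\to0$, the error tends to $0$ and the lower bound on the ratio tends to $2^\alpha$. □

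### C.3 Proof of Theorem 5.4

The hypothesis persists when $\omega$ is increased, and the conclusion is immediate when $\omega$ exceeds a constant. We may therefore assume that $\omega$ is positive and sufficiently small. Set $A=\omega^{-1/\alpha}$ and $q=2^{\alpha-1}$.

All jobs have deadline $1$, and a unit job arrives at time $0$. Round $i\ge1$ is the interval $[1-2^{1-i},1-2^{-i})$. At its start, a job of work $A$ arrives, and the predicted speed during the round is $A2^i$. Let $A+v_i$ be the (expected) work that the algorithm does in round $i$. Its cost in that round is at least
$$q^i(A+v_i)^\alpha\ge q^i(A^\alpha+\alpha A^{\alpha-1}v_i).$$
Define $y_n=q^{-n}\sum_{i\le n}q^iv_i$, with $y_0=0$.

**Stopping after round $n$.** Suppose that no further job arrives, and that the prediction is $2^n$ until time $1$. This prediction is feasible and has cost $O(A^\alpha q^n)$, of which $q^n$ is spent after round $n$. The hypothesis with $f=\hat s$ gives
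$$\alpha A^{\alpha-1}q^ny_n-q^n\le\omega\cdot O(A^\alpha q^n)=O(q^n).$$
The algorithm cannot anticipate the stop, so $y_n\le CA^{1-\alpha}$ for every $n$, where $C>0$ depends only on $\alpha$. Let $N=\lfloor A^{\alpha-1}/(2C)\rfloor$. Since $v_n=y_n-y_{n-1}/q$, the backlog after round $N$ is
$$b=1-\sum_{n\le N}v_n=1-y_N-(1-1/q)\sum_{n<N}y_n\ge\tfrac12-y_N.$$

**The hard instance.** After round $N$, release one last job of work $A$, and predict speed $A2^N$ until time $1$. The algorithm must do $A+b$ work in this last interval. Its total cost exceeds $\mathrm{cost}(\hat s)=\Theta(A^\alpha q^N)$ by at least
$$\alpha A^{\alpha-1}q^N(y_N+b)\ge\tfrac\alpha2A^{\alpha-1}q^N=\Omega(1/A)\cdot\mathrm{cost}(\hat s).$$

The schedule $f=\hat s+\mathbf 1_{[0,1)}$ is feasible, and $\|f-\hat s\|=1\le q^{-N/\alpha}\|\hat s\|\le q^{-N/\alpha}\|f\|$. Both $q^{-N/\alpha}$ and $\omega=A^{-\alpha}$ are $o(1/A)$ as $\omega\to0$. For small $\omega$, the algorithm therefore costs more than $(1+\omega)\,\mathrm{cost}(f)$.

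The hypothesis then forces $\eta<q^{-N/\alpha}$. Hence $\log(1/\eta)=\Omega(N)=\Omega(\omega^{-(\alpha-1)/\alpha})$, which is the claim. □
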